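# Sampling Policies over Rate-Constrained Networks: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a remote contextual bandit, contexts are observed in one place and arms are pulled in another, so the policy must cross rate-limited links. Communicating a policy can mean matching its empirical distribution, which is all that the reward requires. It can also mean making the agents sample from it independently, which is what learning algorithms prescribe. Cuff, Permuter and Cover conjectured that, with unlimited common randomness, the two tasks need the same rates on every network. We determine exactly where this is true, among all directed networks in which any node may act. It is true if there is one observing node, if no link leaves an observing node, or if there are two observing nodes that transmit only to each other. It fails on every other network, including fully connected ones. We also show that the loss is unbounded. For every $\ell$ there is a bandit in which sub-linear regret is possible with the arms compressed by a factor $\ell$, while sampling an optimal policy requires the uncompressed rate.

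## I. Introduction

Learning systems increasingly observe the world in one place and act on it in another. Sensors, servers and actuators are joined by links of limited capacity, so decisions must be compressed before they are carried out. A natural design keeps learning and compression apart: the learner chooses a policy, and the communication layer makes the remote agents sample from it.

Pase, Gündüz and Zorzi [1] studied this design for contextual multi-armed bandits (CMABs). A decision-maker sees the contexts of $N$ agents and instructs a controller over one link. The rate threshold for sub-linear regret turns out to be the entropy of the optimal arm. Their analysis prices a policy by the rate needed to reproduce its empirical distribution [2], and then treats the arms as samples from that policy. On one link with common randomness, the two prices agree.

The focus of this work is whether the same design remains optimal when contexts and arms are spread over a network. In the language of coordination theory, we ask when strong and empirical coordination have the same capacity region. Conjecture 1 of Cuff, Permuter and Cover [3] states that they always do, given unlimited common randomness.

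We give a necessary and sufficient condition on the network. Sampling can cost more if and only if some decision-maker transmits on a link that leaves out another decision-maker. The conjecture therefore holds for every network with a single decision-maker, even where the capacity region itself is unknown. With several decision-makers, it holds only when there is no useful communication or when there are essentially two terminals. We then show that sampling can raise the threshold for sub-linear regret by an arbitrary factor.

## II. Related Work

For one link, the equality of the two regions follows from the classical reverse Shannon theorem [4]. Its trade-off with common randomness is given in [5]. The case without communication is treated in [3] when no node observes a source, and line networks are studied in [6]. The closest result to ours is that of Yassaee, Gohari and Aref [7], who prove the conjecture for two interacting terminals. We use their theorem for one of our three positive cases. Remote sampling has also been applied to reinforcement learning [8].

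Our positive result extends the idea, used in [4], of drawing a joint type first and then a sequence of that type. Our negative results use short block codes. It is known from [9], [10] that such codes can preserve the correlation between separate encoders better than long ones. The use of a common linear map at separate encoders goes back to [11].

The converse proofs combine the common-information argument of Gács and Körner [12], Marton's transportation inequality [13], and the Friedgut–Kalai–Naor (FKN) theorem [14], [15]. We apply the last of these in the spirit of Kalai's proof of Arrow's theorem [16]. We also use the Fourier analysis of linearity testing [17]. The final obstruction is the hardness of the Gap-Hamming problem [18], in the form proved by Hadar, Liu, Polyanskiy and Shayevitz [19].

## III. Problem Formulation

### A. The Networked CMAB Problem

A *network* is a finite directed graph without loops, together with a set $\mathcal D$ of nodes called *decision-makers*. An *instance* assigns a finite context alphabet to each decision-maker and a finite arm set to each node, and fixes a joint context distribution $P$. Singleton alphabets are allowed. As in [7], a node may both observe and act.

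In each round, $N$ agents receive i.i.d. joint contexts $S_1,\dots,S_N\sim P$. Each decision-maker sees its own component of all of them. All nodes share unlimited randomness $\omega$, independent of the contexts, which includes any private randomness.

A *code* is a finite, fixed sequence of transmissions. Each message lies in a fixed finite set and is a function of $\omega$, the sender's contexts, and the messages the sender has received. At the end, each node uses its information to choose an arm for every agent. The code has rates $\mathbf R=(R_e)$ if the logarithms of the message set sizes on link $e$ sum to at most $NR_e$. Logarithms are in base 2.

### B. Communicating a Policy

A *policy* $\pi(a|s)$ is a distribution of the joint arm given the joint context. We write $P\pi$ for the resulting joint law. Following [3], the pair $(\mathbf R,\pi)$ is:

- *empirically achievable* if there are codes of rates $\mathbf R$ for which the joint type of $(S^N,A^N)$ converges in probability to $P\pi$ as $N\to\infty$;
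- *strongly achievable* if there are codes of rates $\mathbf R$ for which the total variation distance between the law of $(S^N,A^N)$ and $(P\pi)^{\otimes N}$ tends to zero.

The closures of these two sets are $\mathcal C_{\rm emp}$ and $\mathcal C_{\rm str}$. By the law of large numbers, $\mathcal C_{\rm str}\subseteq\mathcal C_{\rm emp}$.

### C. Rewards and Rate Thresholds

For a mean reward $\mu(s,a)\in[0,1]$, let

$$
V_{\rm emp}(\mathbf R)=\max_{\pi:(\mathbf R,\pi)\in\mathcal C_{\rm emp}}\mathbb E_{P\pi}[\mu],\qquad
V_{\rm str}(\mathbf R)=\max_{\pi:(\mathbf R,\pi)\in\mathcal C_{\rm str}}\mathbb E_{P\pi}[\mu].
$$

These quantities describe a learner who announces a code before each round, in the limit $N\to\infty$ used in [1]. Uniform exploration needs no rate, so $\mu$ can be learned in a vanishing fraction of the rounds. Thus $V_{\rm emp}$ is the best long-run reward per agent, and $V_{\rm str}$ is the best one for a learner whose agents sample from a policy.

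Regret is measured against $V^*=\mathbb E[\max_a\mu(S,a)]$. The thresholds for sub-linear regret, $R_{\rm emp}$ and $R_{\rm str}$, are the least common link rates at which $V_{\rm emp}$ and $V_{\rm str}$, respectively, equal $V^*$.

## IV. Theoretical Limits

### A. Classification of Networks

**Theorem IV.1 (Classification).** *A network satisfies $\mathcal C_{\rm str}=\mathcal C_{\rm emp}$ for all instances if and only if one of the following holds:*

*(a) there is exactly one decision-maker;*

*(b) no link leaves a decision-maker;*

*(c) there are exactly two decision-makers, and every link leaving one of them ends at the other.*

*Proof.* See Appendix C. ∎

In case (a) the graph is arbitrary, and may contain relays, cycles and any number of acting nodes. In contrast, two decision-makers and one further node that listens to either of them already produce a gap. Adding links cannot remove it.

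The same list describes where a policy-based design loses no reward.

**Corollary IV.2.** *A network satisfies $V_{\rm str}(\mathbf R)=V_{\rm emp}(\mathbf R)$ for all instances, rewards and rates if and only if (a), (b) or (c) holds.*

*Proof.* See Appendix C. ∎

On every other network, there is a bandit in which policy-sampling learners have linear regret against a code with the same rates. This is so even if they know the rewards.

### B. Achievable Rate

We now return to the threshold studied in [1].

**Theorem IV.3 (Unbounded loss).** *Consider three disjoint links, each from a decision-maker to its own controller. For every integer $\ell\ge2$ there are a prime $q$ and an instance with $\{0,1\}$-valued rewards, in which only the controllers act and each has $q$ arms, such that*

$$
R_{\rm emp}\le\frac{\log q}{\ell},\qquad R_{\rm str}=\log q .
$$

*Proof.* See Appendix D. ∎

The rate $\log q$ is that of sending the arms uncompressed. No node in this instance both observes and acts, so the separation does not depend on that convention.

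## V. Policy Compression

We now describe the two results behind Theorem IV.1.

### A. Correcting the Type

**Lemma V.1.** *If (a), (b) or (c) holds, then $\mathcal C_{\rm emp}\subseteq\mathcal C_{\rm str}$.*

*Proof.* See Appendix A. ∎

After a random permutation of the agents, a code produces i.i.d. samples exactly when its joint type is multinomial. A single decision-maker can compute the type that the code is about to produce. It can then draw the type that independent sampling would have produced, and correct the difference by changing $o(N)$ arms.

### B. The Pairing Code

Let $X$ be uniform on $\mathbb Z_q$. Let $Z$ be a copy of $X$ with probability $2/3$, and an independent uniform symbol otherwise. The *pairing policy* $\pi_q$ pulls

$$
A=X+X',\qquad B=Z+Z',
$$

where $(X',Z')$ is an independent copy of $(X,Z)$.

Suppose Alice observes $X^N$ and Bob observes $Z^N$. They can realize $\pi_q$ empirically by pairing the agents and adding the contexts within each pair. They need no communication, and $A^N$ can be described at rate $\frac12\log q$.

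**Lemma V.2.** *There is an absolute constant $c>0$ with the following property. Let $q,N\ge1/c$. Suppose Alice and Bob share $\omega$ and run an interactive protocol whose transcript $\Pi$ takes at most $2^{N/q}$ values. They then output $A^N$ and $B^N$, with*

$$
H(A^N\mid\Pi,\omega)\le\left(\tfrac12+c\right)N\log q .
$$

*Then, for every $\pi'$ with $\|P\pi'-P\pi_q\|_{TV}\le c$, the law of $(X^N,Z^N,A^N,B^N)$ is at total variation distance more than $c$ from $(P\pi')^{\otimes N}$.*

*Proof.* See Appendix B. ∎

In the pairing code, the number of agents with $A_n-X_n=B_n-Z_n$ equals the number with $X_n=Z_n$. Under independent sampling, these two counts fluctuate independently. Repairing this takes only $O(\sqrt N)$ changes. However, it requires estimating the second count to within $O(\sqrt N)$, which costs $\Omega(N)$ bits. The main work is to show that every code of nearly the same rate has the same defect, even when Alice and Bob interact.

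**Observation.** The randomly permuted pairing code is only $O(\log N)$ away from $(P\pi_q)^{\otimes N}$ in KL divergence, by the usual bounds on type classes. The gap is therefore invisible to converses that use only the closeness of entropies per agent.

## VI. Conclusion

We have classified the networks on which a policy can be sampled at the rates needed to match its empirical distribution. With one decision-maker, separating the choice of a policy from its transmission loses nothing on any graph. With several, it can be suboptimal on every network outside two restricted families, and the threshold for sub-linear regret can grow by any factor.

Two questions remain open. Our constant in Lemma V.2 is not explicit, so the size of the gap on fully connected networks is unknown. Also, if only prescribed nodes may act, the classification becomes finer. The case of two decision-makers that do not act and one common controller is not settled here.

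## References

[1] F. Pase, D. Gündüz, and M. Zorzi, "Rate-constrained remote contextual bandits," arXiv:2204.12620, 2022.

[2] G. Kramer and S. A. Savari, "Communicating probability distributions," *IEEE Trans. Inf. Theory*, 2007.

[3] P. Cuff, H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, 2010.

[4] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.

[5] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[6] B. N. Vellambi, J. Kliewer, and M. Bloch, "Strong coordination over multi-hop line networks," arXiv:1602.09001, 2016.

[7] M. H. Yassaee, A. Gohari, and M. R. Aref, "Channel simulation via interactive communications," *IEEE Trans. Inf. Theory*, 2015; arXiv:1203.3217.

[8] S. Kobus and D. Gündüz, "Remote action generation: Remote control with minimal communication," arXiv:2605.01833, 2026.

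[9] A. B. Wagner, B. G. Kelly, and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, 2011.

[10] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," *IEEE Trans. Inf. Theory*, 2019.

[11] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[12] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[14] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[15] J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk, "On some extensions of the FKN theorem," *Theory of Computing*, 2015.

[16] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, 2002.

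[17] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, 1996.

[18] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[19] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019; arXiv:1901.09100.

## Appendix

### A. Networks without a Gap

We prove Lemma V.1. Let $(\mathbf R,\pi)$ be empirically achievable and let $\epsilon>0$. Choose a code of some length $N_0$, and a value of $\omega$, for which the expected distance of the type from $P\pi$ is at most $\epsilon$. This gives a deterministic code. Its expected type is $P\bar\pi$ for some policy $\bar\pi$, and is within $\epsilon$ of $P\pi$. Since $\mathcal C_{\rm str}$ is closed, it suffices to show that $(\mathbf R,\bar\pi)\in\mathcal C_{\rm str}$.

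*1) Case (b).* All messages of the deterministic code are constant. For each agent independently, use $\omega$ to draw a uniform position in $[N_0]$ and i.i.d. joint contexts for the other positions. Place the agent's context at the chosen position. Each node can compute its arm at that position without communication, and the joint arm has law $\bar\pi$.

*2) The repeated code.* Call a node *blind* if it is not a decision-maker and cannot be reached from one. In the deterministic code, blind nodes send constant messages and pull a fixed sequence $b^{N_0}$ of joint arms. Under $P\bar\pi$, their joint arm $B$ is therefore independent of $S$, and its law is the type of $b^{N_0}$. Write $A$ for the joint arm of the other nodes.

Draw $B^N$ i.i.d. from this law using $\omega$. Group as many agents as possible into ordered blocks whose $B$-values spell $b^{N_0}$. Run the deterministic code on the blocks in parallel, and choose $A$ arbitrarily for the remaining agents. With probability tending to one, only $o(N)$ agents remain. The type of $(S^N,B^N,A^N)$ thus converges to $P\bar\pi$, at rates at most $\mathbf R$.

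*3) Case (a).* Permute the agents uniformly using $\omega$, and run the repeated code. The decision-maker can compute all of $A^N$. It also draws $\tilde A^N$ from $\prod_n\bar\pi(\cdot|S_n,B_n)$.

The types of $(S^N,B^N,A^N)$ and $(S^N,B^N,\tilde A^N)$ have the same $(S,B)$-marginal. If their total variation distance is $d$, changing $dN$ entries of $A^N$ makes them equal. Suppose these changes are made and the permutation is undone. The result is exchangeable and has a multinomial type, so its law is exactly $(P\bar\pi)^{\otimes N}$.

Fix $\kappa\in(0,1/2)$. Both types converge to $P\bar\pi$, so $d\le\kappa$ with probability tending to one. On that event, the decision-maker sends the list of changes to all reachable nodes along a tree. This adds at most $h_2(\kappa)+\kappa\log|\mathcal A|$ to each rate, where $h_2$ is the binary entropy and $\mathcal A$ is the joint arm set. Letting $\kappa\to0$ proves the claim.

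*4) Case (c).* Only the two decision-makers are not blind. The repeated code is an empirical code for two terminals that both observe $B^N$ in addition to their contexts. It uses a fixed number $r$ of rounds, with $r=1$ if only one direction is available.

By [7, Theorems 1 and 2], for two terminals, finite alphabets and fixed $r$, the empirical rate region equals the strong rate region with sufficiently large common randomness. The codes constructed there use fixed-length messages. Applying this result, with $B^N$ drawn from $\omega$, completes the proof. ∎

### B. Converse for the Pairing Policy

We prove Lemma V.2, using three published results.

**Transportation inequality [13].** A law $\nu$ and a product law $\nu_0$ on subsets of $[N]$ can be coupled so that the expected size of the symmetric difference is at most $\sqrt{N D_{KL}(\nu\|\nu_0)}$.

**Biased FKN theorem [14], [15].** Give $\{0,1\}^N$ the product measure with bias $1/3$. For every $\eta>0$ there is $\eta'>0$, independent of $N$, with the following property. A Boolean function with Fourier weight at most $\eta'$ above degree one differs with probability at most $\eta$ from one of $0$, $1$, $x_j$, $1-x_j$.

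**Correlation bound [19, Eq. (10)].** Alice and Bob hold the two sides of $N$ independent pairs of fair bits with correlation $\tau$. Consider a deterministic interactive protocol with at most $2^k$ transcripts, and let $\mathsf P_\tau$ be the joint law of the transcript and Bob's bits. Then

$$
D_{KL}(\mathsf P_\tau\|\mathsf P_0)\le\tau^2k. \tag{1}
$$

With public randomness, we apply (1) conditionally and average.

We also use two elementary facts. The first is

$$
H(\Xi|W)\le H(\Xi|W,W_1)+H(\Xi|W,W_2)+I(W_1;W_2|W), \tag{2}
$$

which follows from $I(\Xi;W_1|W)\le I(\Xi,W_2;W_1|W)$.

The second is *contiguity*. If a fixed correlation in $(-1,1)$ is changed by $O(N^{-1/2})$, the likelihood ratio of the $N$ pairs has bounded second moment. By Cauchy–Schwarz, events of probability $o(1)$ keep probability $o(1)$.

*1) Notation.* Suppose the lemma is false. Take a sequence of violating protocols with $c\to0$, so that $q,N\to\infty$. All asymptotic notation refers to this sequence. We drop the superscript $N$ from vectors.

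Let $J$ be the set of agents for which $Z_n$ was copied from $X_n$, and put

$$
U=A-X,\qquad V=B-Z,\qquad G=\{n:U_n=V_n\},\qquad Y=(\omega,\Pi,X).
$$

Thus $Y$ is Alice's view, and it determines $U$. The set $J$ differs from $\{n:X_n=Z_n\}$ in at most $N/q$ places on average. Closeness to $\pi_q$ and the entropy assumption give

$$
\mathbb E|G|=\left(\tfrac23+o(1)\right)N,\qquad \mathbb E|G\setminus J|=\left(\tfrac29+o(1)\right)N, \tag{3}
$$

$$
H(X|A,\omega)\ge\left(\tfrac12-o(1)\right)N\log q. \tag{4}
$$

For a random set $Q$, the symbol $X_Q$ denotes both $Q$ and the entries of $X$ on it. We write

$$
\Xi\preceq\Xi'\ \text{ if }\ H(\Xi|\Xi',\omega)=o(N\log q),\qquad
\Xi\prec\Xi'\ \text{ if }\ H(\Xi|\Xi',\omega)=o(N).
$$

Both relations are transitive, and $\emptyset$ stands for a constant. Note that $\Pi\prec\emptyset$. A subset of $[N]$ carries at most $N$ bits, so $U_{Q'}\preceq U_Q$ whenever $\mathbb E|Q'\setminus Q|=o(N)$. Also, $Q'\prec Q$ whenever $\mathbb E|Q\triangle Q'|=o(N)$.

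For arbitrary random sets $Q_1,Q_2$, we have

$$
\Xi\preceq X_{Q_1}\ \text{ and }\ \Xi\preceq X_{Q_2}\quad\Longrightarrow\quad \Xi\preceq X_{Q_1\cap Q_2}. \tag{5}
$$

Indeed, $H(X|\omega,Q_1,Q_2)\ge N\log q-2N$. By the chain rule,

$$
H(X_{Q_1\setminus Q_2}\mid\omega,Q_1,X_{Q_2})\ge\mathbb E|Q_1\setminus Q_2|\log q-2N.
$$

Hence $I(X_{Q_1};X_{Q_2}\mid\omega,Q_1,Q_2,X_{Q_1\cap Q_2})\le2N$, and (2) gives (5).

*2) Decoupling the copied set.* Since $J$ is independent of $(\omega,X)$, we have $I(J;Y)\le N/q$. Apply the transportation inequality conditionally on $Y$. This gives a set $L$ that is independent of $Y$, contains each agent independently with probability $2/3$, and satisfies

$$
\mathbb E|J\triangle L|\le N/\sqrt q .
$$

In particular $X_J\prec X_L$, and (3) holds with $L$ in place of $J$.

Given $(\omega,\Pi,G)$, the vector $U_G=V_G$ is a function of $X$ and also a function of $Z$. Moreover, $X$ and $Z$ are independent given $(\omega,X_J)$. Therefore

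$$
H(U_G|\omega,X_J)\le H(\Pi,G|\omega)+I(X;Z|\omega,X_J,\Pi,G)\le2H(\Pi,G|\omega)=O(N).
$$

We conclude that

$$
U_G\preceq X_L. \tag{6}
$$

*3) No large part of $U$ is compressible.* We show that, for any random set $T$ jointly distributed with $Y$,

$$
U_T\preceq\emptyset\quad\Longrightarrow\quad\mathbb E|T|=o(N). \tag{7}
$$

Let the integer $m$ tend to infinity so slowly that the $o(N\log q)$ terms in (6) and in the hypothesis of (7) remain of that order after multiplication by $m$. Let $\Gamma$ contain each agent independently with probability $1/m$. Let $Q_t$ contain each agent outside $\Gamma$ independently with probability $t$. Both are drawn independently of $Y$. Define

$$
g(t)=\frac{m}{N\log q}\,H(U_\Gamma\mid\omega,\Gamma,X_{Q_t}),\qquad t\in[0,1].
$$

This function is nonnegative and nonincreasing. It is also concave. To see this, fix $\Gamma$ and note that adding $j$ to $Q$ lowers the entropy by $I(X_j;U_\Gamma,X_Q|\omega)$. This quantity increases with $Q$, so all mixed second differences are nonpositive and $g''\le0$.

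We have two estimates on $g$. First, form $\Gamma$ by keeping each element of $L^c$ with probability $3/m$. Then $(\Gamma,L)$ has the law of $(\Gamma,Q_{t^*})$ with $t^*=\frac{2m}{3(m-1)}$. By (3), $\mathbb E|\Gamma\setminus G|=(\frac13+o(1))N/m$. Hence (6) gives

$$
g(t^*)\le\tfrac13+o(1). \tag{8}
$$

Second, split the agents uniformly into $m$ layers and apply the chain rule to (4), layer by layer. Given $A$, the entries of $X$ and $U$ on a layer determine each other. Thus

$$
\frac1m\sum_{i=0}^{m-1}g\!\left(\frac{i}{m-1}\right)\ge\tfrac12-o(1). \tag{9}
$$

Let $\bar g(t)=g(t^*)+\alpha(t^*-t)$ be the tangent at $t^*$, so that $\bar g\ge g$. Since $\bar g(1)\ge0$, (8) gives $\alpha\le1+o(1)$. The average of $\bar g$ over the grid in (9) is

$$
\bar g(\tfrac12)=g(t^*)+\alpha/6+o(1)\le\tfrac12+o(1).
$$

Comparing with (9), we get $g(t^*)=\frac13+o(1)$ and $\alpha=1+o(1)$, and the grid average of $\bar g-g$ is $o(1)$. Some grid point $t=o(1)$ therefore has $g(t)=1-o(1)$. It follows that $g(0)\ge1-o(1)$.

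Finally, drawing $\Gamma$ independently of $(Y,T)$ gives $g(0)\le1-\mathbb E|T|/N+o(1)$. This proves (7).

*4) Each agreement is decided by one context.* Let $(K_1,K_2,K_3)$ be a uniformly random partition of $[N]$, independent of $Y$. Draw $G_1,G_2,G_3$ conditionally independently, with $G_i$ following the law of $G$ given $Y$ and $L=K_i^c$. Each triple $(Y,K_i^c,G_i)$ has the law of $(Y,L,G)$.

Let $T=G_1\cap G_2\cap G_3$. By (6), $U_T\preceq X_{K_i^c}$ for each $i$. These three sets have empty intersection, so (5) and (7) give $\mathbb E|T|=o(N)$.

Take $n$ uniform in $[N]$, and let $F$ count the indices $i$ with $n\notin G_i$. By (3), $\mathbb EF=1+o(1)$. We have just shown that $\Pr(F=0)=o(1)$, so $\mathbb E(F-1)^2=o(1)$. With $f(K)=\Pr(n\notin G\mid n,Y,L=K^c)$, this reads

$$
\mathbb E\Big(\sum_{i=1}^3f(K_i)-1\Big)^2+3\,\mathbb E\big[f(K_1)(1-f(K_1))\big]=o(1). \tag{10}
$$

The indicators of $j\in K_1$ and $j\in K_2$ have correlation $-1/2$. For fixed $(n,Y)$, the first term of (10) therefore equals

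$$
(3\hat f(\emptyset)-1)^2+\sum_{Q\ne\emptyset}\Big(3+6\left(-\tfrac12\right)^{|Q|}\Big)\hat f(Q)^2,
$$

in the orthonormal Fourier basis of bias $1/3$. The coefficient is zero for $|Q|=1$ and at least $9/4$ for $|Q|\ge2$.

Thus, outside a set of $(n,Y)$ of probability $o(1)$, the function $f$ is $o(1)$-close in $L^2$ to a Boolean function with mean $\frac13+o(1)$ and weight $o(1)$ above degree one. The FKN theorem applies, and the mean excludes all cases except $f(K)\approx\mathbf 1\{j\in K\}$. Let $\sigma(n)$ be the best such $j$. The map $\sigma:[N]\to[N]$ is a function of $Y$, and

$$
\mathbb E|G\triangle\sigma^{-1}(L)|=o(N). \tag{11}
$$

*5) The map $\sigma$ is almost a permutation.* Since $L$ is independent of $\sigma$,

$$
\mathbb E|\sigma^{-1}(L)\setminus L|=\tfrac29\,\mathbb E|\{n:\sigma(n)\ne n\}|.
$$

By (3) and (11), $\sigma$ has $o(N)$ fixed points on average.

Next, every random set $Q$ satisfies

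$$
U_{\sigma^{-1}(Q)}\preceq X_Q. \tag{12}
$$

To prove this, draw the partition independently of $(Y,Q)$ and put $L_{ik}=(Q\setminus K_i)\cup(Q^c\setminus K_k)$. Each pair $(Y,L_{ik})$ has the law of $(Y,L)$. By (6) and (11), $U_{\sigma^{-1}(Q\setminus K_i)}\preceq X_{L_{ik}}$ for $k=1,2,3$. By (5), $U_{\sigma^{-1}(Q\setminus K_i)}\preceq X_Q$. The sets $Q\setminus K_1$ and $Q\setminus K_2$ cover $Q$, which proves (12).

Now fix an integer $m$. Place each agent in the image of $\sigma$ in a uniformly random layer among $1,\dots,m$, and place all other agents in layer $m+1$. Apply the chain rule to (4), using (12) with $Q$ equal to the union of the earlier layers. Up to $o(N\log q)$ in total, agent $n$ contributes only if $\sigma(n)$ is not in an earlier layer, and then it contributes at most $\log q$.

This never happens for an agent outside the image. For an agent in the image that is not a fixed point, it has probability $(m+1)/(2m)$. Hence

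$$
\frac N2\le\frac{m+1}{2m}\,\mathbb E|\sigma([N])|+o(N).
$$

As $m$ is arbitrary, $\mathbb E|\sigma([N])|=N-o(N)$. After changing $o(N)$ values on average, we may assume that $\sigma$ is a permutation. Then (11) still holds, and it also gives

$$
\mathbb E|G\triangle\sigma^{-1}(J)|=o(N). \tag{13}
$$

*6) Alice can describe $\sigma$ with $o(N)$ bits.* By (13), $G\prec(X,J)$. We claim that also $G\prec(Z,J)$.

Exchange the roles of the parties in step 2. This gives a set $L'$, close to $J$ and independent of Bob's view $Y'=(\omega,\Pi,Z)$, with $V_G\preceq Z_{L'}$. As in step 4, draw three conditionally independent copies $(X^{(i)},G_i)$ of $(X,G)$, given $Y'$ and $L'=K_i^c$. For $T=G_1\cap G_2\cap G_3$, property (5) for $Z$ gives $V_T\preceq\emptyset$.

On $T$, the vector $V$ coincides with the vector $U$ computed from $(\omega,\Pi,X^{(1)})$, a triple with the law of $Y$. So (7) applies, and (10) follows for Bob. The second term of (10) shows that $G$ is within $o(N)$ places, on average, of a function of $(Y',L')$. Since $L'\prec J$, the claim follows.

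The vectors $X$ and $Z$ are independent given $(\omega,X_J)$. Thus (2) gives $G\prec X_J$, and consequently

$$
\sigma^{-1}(L)\prec X_L. \tag{14}
$$

Let $\lambda:[N]\to[6]$ be a uniformly random labeling, independent of everything so far, with classes $M_1,\dots,M_6$. Put $\beta=\lambda\circ\sigma$. For $i\ne k$, the set $(M_i\cup M_k)^c$ has the law of $L$. By (14),

$$
\sigma^{-1}(M_i\cup M_k)\prec(\lambda,X_{M_k^c}).
$$

For fixed $k$, these five sets determine $\beta$. Hence $\beta\prec(\lambda,X_{M_k^c})$ for every $k$. Apply (2) five times, intersecting the sets $M_k^c$ one by one. The mutual information terms vanish, and we obtain

$$
H(\beta|\omega,\lambda)=o(N). \tag{15}
$$

Draw $\hat\sigma$ from the conditional law of $\sigma$ given $(\omega,\lambda,\beta)$, using fresh randomness. Given $\omega$, each of $\sigma$ and $\hat\sigma$ is independent of $\lambda$. Therefore

$$
I(\lambda;\sigma,\hat\sigma|\omega)\le I(\hat\sigma;\lambda,\sigma|\omega)=I(\hat\sigma;\sigma|\omega,\lambda)\le H(\beta|\omega,\lambda).
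$$

On the other hand, $\lambda\circ\hat\sigma=\lambda\circ\sigma$, so $\lambda$ is constant on the cycles of $\hat\sigma\sigma^{-1}$. If the two permutations differ in $d$ places, there are at most $N-d/2$ cycles. The left side is thus at least $\frac12\mathbb E[d]\log6$. It follows that $\mathbb E[d]=o(N)$, and (13) gives

$$
\mathbb E|G\triangle\hat\sigma^{-1}(J)|=o(N). \tag{16}
$$

*7) Reduction to correlation testing.* Give Alice and Bob vectors $D,D'$ of fair bits that agree independently with probability $\rho$. Using public independent uniform symbols $\xi_n(0),\xi_n(1)\in\mathbb Z_q$, they set

$$
X_n=\xi_n(D_n),\qquad Z_n=\xi_n(D'_n).
$$

Let $J=\{n:D_n=D'_n\}$. At $\rho_0=2/3$, the triple $(X,Z,J)$ has the law considered above. They run the given protocol, with $\omega$ and $\lambda$ public.

By (15) and Markov's inequality, with probability $1-o(1)$ the vector $\beta$ lies in a list of size $2^{o(N)}$ determined by $(\omega,\lambda)$. Alice sends its index, or an arbitrary index if it is missing. Both parties then draw $\hat\sigma$ with public randomness. By (16), $\mathbb E|G\triangle\hat\sigma^{-1}(J)|\le\eta N$ for some $\eta=o(1)$, which we take to be at least $1/N$.

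They now estimate

$$
|J|-|G|=\sum_n\big(\mathbf 1\{\hat\sigma(n)\in J\}-\mathbf 1\{U_n=V_n\}\big)
$$

from $\lceil\sqrt\eta N\rceil$ independent uniform indices. For each index, Alice sends $D_{\hat\sigma(n)}$ and a fresh public random hash of $U_n$, of $k=\lceil\log(1/\eta)\rceil$ bits. The quantity

$$
\frac{\mathbf 1\{\text{the hashes of }U_n\text{ and }V_n\text{ agree}\}-2^{-k}}{1-2^{-k}}
$$

is an unbiased estimate of $\mathbf 1\{U_n=V_n\}$ with variance at most $2\eta$. Bob thus obtains an estimate $\Theta$ of $|J|-|G|$ with mean squared error at most $3\sqrt\eta N$. The whole procedure uses $o(N)$ bits on every input.

Couple the arms maximally, given the contexts, with *ideal arms* drawn from $\pi'$ independently across agents. Let $G^*$ be the ideal agreement set. At $\rho_0$, with probability $1-o(1)$,

$$
\Theta=|J|-|G^*|+o(\sqrt N).
$$

By contiguity, the same holds at $\rho_1=\frac23+10/\sqrt N$.

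For either value of $\rho$, the difference $|J|-|G^*|$ is a sum of $N$ i.i.d. terms in $[-1,1]$. Each has mean $\rho-\rho p_1-(1-\rho)p_0$, where $p_1$ and $p_0$ are the ideal agreement probabilities inside and outside $J$. Both equal $\frac23+o(1)$, and neither depends on $\rho$. The two means of the sum therefore differ by $(10-o(1))\sqrt N$. By Chebyshev's inequality, comparing $\Theta$ with their midpoint distinguishes $\rho_0$ from $\rho_1$, with each error probability at most $1/25+o(1)$.

Finally, start from bits of correlation $\tau\in\{0,30/\sqrt N\}$. Publicly replace each pair, with probability $1/3$, by two copies of a fair bit. This produces agreement probability $\rho_0$ or $\rho_1$, respectively. By (1), the divergence between Bob's two views is at most $(900/N)\cdot o(N)=o(1)$. This contradicts the test and proves Lemma V.2. ∎

### C. Classification

*Proof of Theorem IV.1.* Sufficiency is Lemma V.1. Suppose none of (a), (b), (c) holds. Then there is a link $e$ from a decision-maker $u$ to a node $a$, and a decision-maker $v\notin\{u,a\}$.

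Fix $q\ge1/c$. Let $u$ observe $X$ and $v$ observe $Z$, and let $a$ pull $A$ and $v$ pull $B$. Make all other alphabets singletons. Set $R_e=\frac12\log q$ and all other rates to zero. The pairing code shows that $(\mathbf R,\pi_q)\in\mathcal C_{\rm emp}$.

Suppose this pair were in $\mathcal C_{\rm str}$. Then some $\pi'$ with $\|P\pi'-P\pi_q\|_{TV}\le c$ would be strongly achievable with rate at most $(\frac12+c)\log q$ on $e$ and total rate at most $1/q$ elsewhere.

Let Alice simulate $u$ and $a$, and let Bob simulate all other nodes. The messages on links other than $e$ form a two-party transcript $\Pi$ with at most $2^{N/q}$ values. Given $(\Pi,\omega)$, the messages on $e$ determine $A^N$. For large $N$, this contradicts Lemma V.2. ∎

*Proof of Corollary IV.2.* Equal regions give equal values. For the converse, we first note that $\{P\pi:(\mathbf R,\pi)\in\mathcal C_{\rm str}\}$ is closed and convex.

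To mix two policies with weights $\alpha$ and $1-\alpha$, assign each agent to one of two groups by a public coin. With probability tending to one, the groups have sizes at most $\lceil(\alpha+\kappa)N\rceil$ and $\lceil(1-\alpha+\kappa)N\rceil$. Pad them to these sizes with contexts drawn from $\omega$, run the two codes, and let $\kappa\to0$.

On a network outside (a)–(c), a linear functional therefore strictly separates $P\pi_q$ from this set. After an affine rescaling, it is a reward $\mu\in[0,1]$ with $V_{\rm str}(\mathbf R)<V_{\rm emp}(\mathbf R)$. ∎

### D. Achievable Rate

We prove Theorem IV.3.

*1) The instance.* Let $b=2^{\ell^2}$ and $\mathcal B=\{0,1,2,4,\dots,b\}$. Let $\Lambda$ be the set of sums of $\ell-1$ elements of $\mathcal B$, with repetition, and choose a prime $q>\ell b(b+1)$. We will use the property

$$
d-\mathcal B\not\subseteq\Lambda\quad\text{for every }d\in\Lambda. \tag{17}
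$$

To check it, note that elements of $\Lambda$ have at most $\ell-1$ binary ones. So $d$ has $\ell$ consecutive zeros starting at some position $i<\ell^2$. Then $d-2^i$ is negative or has at least $\ell$ ones.

Let $E$ be uniform on $\mathcal B$ with probability $1/2$, and the sum of two independent fair bits otherwise. Let $X$ be uniform on $\mathbb Z_q$ and independent of $E$. The three decision-makers observe $X$, $Z=X+E$ and $E$. Their controllers pull $A,B,F\in\mathbb Z_q$, and the reward is one exactly when

$$
F=B-A\quad\text{and}\quad F-E\in\Lambda\pmod q.
$$

If each decision-maker sends the sum of its contexts over each block of $\ell$ agents, and its controller pulls that arm throughout the block, the reward is always one. Hence $R_{\rm emp}\le(\log q)/\ell$. The policy $(A,B,F)=(X,Z,E)$ gives $R_{\rm str}\le\log q$.

Suppose an optimal policy lies in $\mathcal C_{\rm str}$ with rate $(1-2\zeta)\log q$ on the first link, where $\zeta>0$. Take codes with $N\to\infty$ that approach this rate and are within $o(1)$ of $(P\pi')^{\otimes N}$, for policies $\pi'$ with reward $1-o(1)$. Below, $C$ denotes constants that depend only on $\ell$ and $q$.

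*2) The codes are almost linear.* Fix $\omega$ and $n$, and let $\epsilon_n$ be the conditional probability that agent $n$ gets reward zero. Its average over $(n,\omega)$ is $o(1)$. Write

$$
u(X)=A_n-X_n,\qquad v(Z)=B_n-Z_n,\qquad y(E)=F_n-E_n.
$$

Let $\chi(x)=e^{2\pi ix/q}$, $f=\chi\circ u$ and $g=\chi\circ v$. Fourier expansion gives

$$
1-2\epsilon_n\le\big|\mathbb E\chi(v-u-y)\big|
=\Big|\sum_{\xi\in\mathbb Z_q^N}\hat g(\xi)\overline{\hat f(\xi)}\;\mathbb E\chi\big(\xi\cdot E-y(E)\big)\Big|. \tag{18}
$$

Since $\sum_\xi|\hat g(\xi)\hat f(\xi)|\le1$, some $\xi$ has $|\mathbb E\chi(\xi\cdot E-y)|\ge1-2\epsilon_n$. Thus $y=\xi\cdot E+d_n$ for a constant $d_n$, except with probability $C\epsilon_n$.

Apply the same expansion to $u-\xi\cdot X$, $v-\xi\cdot Z$ and the constant $d_n$. Every $\xi'\ne0$ has $|\mathbb E\chi(\xi'\cdot E)|\le1-1/C$, because $0,1\in\mathcal B$. The zero frequency must therefore carry weight at least $1-C\epsilon_n$. Hence $u=\xi\cdot X+d_n'$ for a constant $d_n'$, except with probability $C\epsilon_n$.

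Suppose $\epsilon_n$ is below a sufficiently small constant. By the Cauchy–Davenport theorem, the subset sums of any $q-1$ nonzero residues cover $\mathbb Z_q$. Since $\Lambda\ne\mathbb Z_q$, the vector $\xi$ has fewer than $q-1$ nonzero entries. Every pattern of $E$ on its support then has probability at least $1/C$. Consequently $\xi\cdot e+d_n\in\Lambda$ modulo $q$ for all $e\in\mathcal B^N$.

Taking $e$ to be zero or a unit vector, we can choose $d_n\in\Lambda$ and lift $\xi$ to an integer vector $w_n$ with entries of size at most $(\ell-1)b$. Now switch on the coordinates of $e$ one at a time. The bound on $q$ rules out wrap-around at each step, so $w_n\cdot e+d_n\in\Lambda$ as an integer. By (17), $w_{nn}\ne-1$, and so $1+w_{nn}$ is invertible modulo $q$.

For larger $\epsilon_n$, set $w_n=0$ and $d_n=d_n'=0$. Let $\Delta_n\in\{0,\dots,q-1\}$ represent $B_n-A_n-E_n$. We have $\|w_n\|_1\le C$ for every $n$. For all but $o(N)$ agents on average,

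$$
\Delta_n=w_n\cdot E+d_n,\qquad A_n\equiv X_n+w_n\cdot X+d'_n \pmod q. \tag{19}
$$

*3) Compression forces many off-diagonal entries.* Regard the $w_n$ as rows of a matrix. Let $\mathcal H_h$ be the set of columns with more than $h$ nonzero entries, and fix a large integer $k$. Since $\sum_{i=1}^k2^i|\mathcal H_{2^i}|\le CN$, there is $h\in[2,2^k]$ such that $\mathcal H=\mathcal H_h$ satisfies

$$
h\,\mathbb E|\mathcal H|\le CN/k. \tag{20}
$$

If row $n$ is supported in $\mathcal H\cup\{n\}$, then (19) determines $X_n$ from $A_n$ and $X_{\mathcal H}$. The rate constraint gives $H(X|A,\omega)\ge(2\zeta-o(1))N\log q$. By Fano's inequality, at least $(2\zeta-C/k-o(1))N$ rows, on average, are not supported in this way. Put

$$
\theta(\omega)=\frac1N\sum_n\sum_{j\notin\mathcal H}w_{nj}^2,\qquad
\theta_0=\frac1N\,\mathbb E\sum_nw_{nn}^2.
$$

For large $k$ and $N$, we get $\mathbb E\theta\ge\theta_0+\zeta$. As $\theta\le C$, the event $\Omega_0=\{\theta\ge\theta_0+\zeta/2\}$ has probability at least $\zeta/C$.

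*4) Reduction to correlation testing.* Give Alice and Bob bits $D,D'$ of correlation $\tau\in\{0,t/\sqrt N\}$, where $t$ is bounded and chosen below. For each $j$, a fair public coin selects one of two options:

- they set $X_j=\xi_j-D_j$ and $Z_j=\xi_j+D'_j$, with $\xi_j$ public and uniform on $\mathbb Z_q$;
- they publicly draw $X_j$ uniformly from $\mathbb Z_q$ and $E_j$ uniformly from $\mathcal B$.

At $\tau=0$ this produces our contexts. Under either value of $\tau$, $X$ is uniform and independent of $E$, and the $E_j$ are i.i.d. with a fixed mean $\bar e$ and variance $v_0+\tau/4$. With $\omega$ public, Alice computes $A$ and Bob computes $B$. Define

$$
T=\sum_n\Delta_n^2,\qquad
T_1=\sum_n(w_n\cdot E+d_n)^2,\qquad
T_0=\sum_n\Big(\sum_{j\notin\mathcal H}w_{nj}(E_j-\bar e)\Big)^2.
$$

The parties exchange their bits on $\mathcal H$. Then $T_1-T_0$ is a known affine function of the remaining bits. Alice sends her part of it, rounded to an integer, using $O(\log N)$ bits.

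By (19), $T-T_1$ is a sum of bounded terms, of which $o(N)$ are nonzero on average. Each term can be evaluated with $O(1)$ bits. Sampling terms as in Appendix B estimates the sum with mean squared error $o(N)$, using $o(N)$ bits.

Thus $2|\mathcal H|+o(N)$ bits give Bob a number $\Theta=T_0-T+o(\sqrt N)$, with probability $1-o(1)$. We may replace $T$ by its value $T^*$ for ideal arms drawn from $\pi'$. By contiguity, this holds under both values of $\tau$.

The variable $T^*$ is a sum of bounded i.i.d. terms, with mean $N(m_0+\tau m_1)$. Here $m_1=\mathbb E_{P\pi'}[\Delta^2s(E)]$, where $s$ is the derivative at $\tau=0$ of the natural logarithm of the law of one $E_j$. The function $s$ is bounded, so $m_1$ can be evaluated from (19) with error $o(1)$. Changing the law of $E_n$ alone changes $\mathbb E(w_n\cdot E+d_n)^2$ by $\tau w_{nn}^2/4$. Therefore $m_1=\theta_0/4+o(1)$.

Given $\omega$, the variable $T_0$ has mean $N\theta(v_0+\tau/4)$. Changing one $E_j$ with $j\notin\mathcal H$ changes $T_0$ by at most $C$ times the number of nonzero entries in column $j$. The Efron–Stein inequality gives variance at most $ChN$. Hence, under either value of $\tau$,

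$$
\Pr\big(|\Theta-c_\tau(\omega)|>x\sqrt N\big)\le\frac{Ch}{x^2}+o(1),
\qquad
c_\tau(\omega)=N\theta\left(v_0+\tfrac\tau4\right)-N(m_0+\tau m_1).
$$

On $\Omega_0$, the two centers differ by at least $(\zeta/8-o(1))t\sqrt N$. Take $t=C'\sqrt h$, with $C'$ large and depending only on $\zeta,\ell,q$. Consider the event that $\omega\in\Omega_0$ and $\Theta$ exceeds the midpoint of the two centers. Its probabilities under the two values of $\tau$ differ by at least $\Pr(\Omega_0)/2$, which is bounded below independently of $k$.

However, (1) and (20) bound the divergence between Bob's two views by

$$
\frac{t^2}{N}\big(2\,\mathbb E|\mathcal H|+o(N)\big)\le\frac{C\,C'^2}{k}+o(1).
$$

For large $k$, this contradicts Pinsker's inequality. Therefore $R_{\rm str}=\log q$. ∎
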